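# A Short Proof of the Fast Regret Bounds for Plug-in Dose Rules

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In their discussion of Chen, Zeng, and Kosorok (2016), Luedtke and van der Laan (2016) (LvdL) explained how a dose rule that maximizes an estimated outcome regression can have regret of order nearly $n^{-1}$. Their argument rests on two deterministic inequalities. Their Theorem 1 applies when the curvature of the regression near the optimal dose is bounded away from zero, and their Theorem 2 applies when this curvature is rarely small. Their proof reconciles two Taylor expansions through a Lipschitz condition, divides the regret into three parts, and tunes a curvature threshold to balance the parts.

We obtain both theorems from one Taylor expansion and one application of Hölder's inequality, with no threshold to tune. The argument uses fewer assumptions and removes a term from each bound.

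Its ingredients have precedents. The Taylor step is the usual derivation of the Polyak–Łojasiewicz inequality from strong concavity (Polyak 1963; Karimi, Nutini, and Schmidt 2016). Foster, Sekhari, and Sridharan (2018) used that inequality to convert gradient error into excess risk. The closest recent results concern greedy policies in stochastic control (Blanchet, Hao, and Xu 2026; Wang, Blanchet, and Glynn 2026), and we return to them in Section 5. The note proceeds as follows.

- **Section 2:** Two of LvdL's regularity conditions are set aside.
- **Section 3:** Both of their theorems hold in a sharper form under those that remain.
- **Section 4:** The same argument improves the exponent in their second theorem, essentially as far as is possible.

The proofs, in Section 6, invoke none of the cited results.

We work in LvdL's setting. Doses belong to $\mathcal A\equiv[0,1]$, the covariate $X\in\mathcal X$ has distribution $P_0$, and $m_0:\mathcal A\times\mathcal X\to[0,1]$ is the outcome regression. Write $m_0^\star(x)\equiv\sup_a m_0(a,x)$, and suppose that the set $\mathcal F_{\rm opt}(x)$ of doses attaining this supremum is nonempty. The regret of a dose rule $f$ is

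$$\mathcal R(f)\equiv\mathbb E\left[m_0^\star(X)-m_0(f(X),X)\right].$$

Dots denote derivatives in $a$, taken one-sided at $0$ and $1$. As in LvdL, the functions of $x$ that we integrate are taken to be measurable. We use the convention $0\cdot\infty=0$.

## 2. Plug-in Rules and Regularity Conditions

**The rule and its errors.** Fix a function $m:\mathcal A\times\mathcal X\to\mathbb R$, to be thought of as a realized estimate of $m_0$. Let $\hat f$ be a rule such that $\hat f(x)$ maximizes $m(\cdot,x)$ for each $x$. Given $\delta:\mathcal X\to(0,1]$, let

$$B_\delta(x)\equiv\{a\in\mathcal A:\ |a-a^\star|<\delta(x)\text{ for some }a^\star\in\mathcal F_{\rm opt}(x)\}.$$

For $1\le q\le\infty$, let $\|g\|_{q,\delta}$ and $\|g\|_{q,\mathcal A}$ denote the $L^q(P_0)$ norms of $x\mapsto\sup_{a\in B_\delta(x)}|g(a,x)|$ and $x\mapsto\sup_{a\in\mathcal A}|g(a,x)|$, respectively.

**Conditions.** All of our upper bounds use the following condition.

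**(C)** There are $\delta:\mathcal X\to(0,1]$ and $\epsilon>0$ such that, for $P_0$-almost every $x$,

&emsp;(i) $m(\cdot,x)$ and $m_0(\cdot,x)$ are differentiable on $B_\delta(x)$, and

&emsp;(ii) $m_0^\star(x)-m_0(a,x)\ge\epsilon$ for every dose $a\notin B_\delta(x)$.

LvdL's condition (RC) consists of (C) and two further requirements: that $m$ and $m_0$ have only interior maxima, and that $\ddot m_0(\cdot,x)$ is $\gamma$-Lipschitz on $B_\delta(x)$. We need neither.

Define the curvature at $x$ by

$$\kappa(x)\equiv\inf_{a\in B_\delta(x)}\{-\ddot m_0(a,x)\},$$

with $\kappa(x)\equiv0$ if $m_0(\cdot,x)$ is not twice differentiable on $B_\delta(x)$. For $t>0$, LvdL's concavity event $\mathcal E_4(t)$ is exactly $\{\kappa\ge t\}$. Finally, for $1\le p<\infty$, we abbreviate the remainder term in their theorems by

$$\mathrm{Rem}_p\equiv\begin{cases}0,&\text{if }\|m-m_0\|_{\infty,\mathcal A}<\epsilon/2,\\[2pt] (2/\epsilon)^p\,\|m-m_0\|_{p,\mathcal A}^p,&\text{otherwise.}\end{cases}$$

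## 3. Fast Rates Under Fewer Conditions

**Why a single expansion suffices.** An expansion of $m_0$ about the optimal dose expresses the regret through the distance between the optimal and selected doses. A second step is then needed to control that distance. An expansion about the selected dose instead bounds the regret by a concave quadratic in the distance. The maximum of this quadratic depends only on the curvature and on the error in the slope, so the distance never has to be estimated.

**Theorem 1** [Uniform curvature]. *Assume (C), and assume that $P_0\{\kappa\ge\tau\}=1$ for some $\tau>0$. Then, for every $p\ge1$,*

$$\mathcal R(\hat f)\le\frac1{2\tau}\|\dot m-\dot m_0\|_{2,\delta}^2+\mathrm{Rem}_p.$$

This implies LvdL's Theorem 1, whose bound has the additional term $\gamma\tau^{-2}\|\dot m-\dot m_0\|_{3,\delta}^3$.

**Why no threshold is needed.** Where the curvature is small, it is better to bound the regret by the error in $m$ itself. There is no need to decide which bound to use at which $x$. Both are valid, and so any weighted geometric mean of the two is valid. This mean is a product, and Hölder's inequality integrates it directly.

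**Theorem 2** [Rarely small curvature]. *Assume (C), and assume that there are $\beta,K_0>0$ such that $P_0\{\kappa<t\}\le K_0t^\beta$ for all $t>0$. Let $r\equiv2\beta/(2\beta+3)$. Then, for every $p\ge1$,*

$$\mathcal R(\hat f)\le\left(2+\frac{6K_0}{\beta}\right)\|\dot m-\dot m_0\|_{3,\delta}^{2r}\,\|m-m_0\|_{3,\delta}^{1-r}+\mathrm{Rem}_p.$$

In LvdL's notation, $r=r(\beta)$ and $1-r=3z(\beta)$. Their Theorem 2 therefore holds with $K_1=2+6K_0/\beta$ and $K_2=0$, and without the assumption that $\|\dot m-\dot m_0\|_{2,\delta}>0$.

## 4. Faster Rates From the Same Argument

We chose the weight $r$ in the geometric mean to match LvdL's statement. Other weights and other norms can be handled in the same way.

**Theorem 3** [Range of valid exponents]. *Under the conditions of Theorem 2, let $1<q\le\infty$ and $0<\theta\le1$ satisfy*

$$\frac\theta\beta+\frac{1+\theta}q<1.\tag{1}$$

*There is a constant $K$, depending only on $K_0,\beta,q,\theta$, such that, for every $p\ge1$,*

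$$\mathcal R(\hat f)\le K\|\dot m-\dot m_0\|_{q,\delta}^{2\theta}\,\|m-m_0\|_{q,\delta}^{1-\theta}+\mathrm{Rem}_p.\tag{2}$$

*If the left side of (1) exceeds $1$, then no such constant exists, even when $K_0=1$ and (RC) holds.*

To see what this gives, suppose that an estimator is uniformly consistent, satisfies (C), and has both errors of order nearly $n^{-1/2}$ in $\|\cdot\|_{3,\delta}$. Theorem 2 gives LvdL's rate of nearly $n^{-(4\beta+3)/(4\beta+6)}$, which approaches $n^{-1}$ only as $\beta\to\infty$. Theorem 3 gives nearly $n^{-1}$ as soon as $\beta>3$. If the errors are of this order in supremum norm, then $\beta>1$ suffices. This last threshold was found, under a growth condition, by Wang, Blanchet, and Glynn (2026, Theorem 2).

## 5. Discussion

The only earlier proof of LvdL's two theorems that we know of is their own. We have kept their comparison of $m$ at the selected and optimal doses, and their use of Markov's inequality for doses outside $B_\delta(x)$. The second Taylor expansion, the comparison of intermediate points, the resulting cubic term, the partition by curvature, and the choice of a threshold are all gone. Because the comparison of intermediate points was what required the Lipschitz condition, that assumption goes as well.

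Two recent papers contain close relatives of our pointwise bound, Lemma 1 below. Blanchet, Hao, and Xu (2026, Proposition 2.2 and Corollary 2.4) bound the loss of a greedy policy by its squared gradient error under uniform strong concavity, with boundary maxima allowed. Theorem 1 is a local form of that estimate, and we claim no novelty for its mechanism. Their estimate does not cover the degenerating curvature of Theorem 2.

Wang, Blanchet, and Glynn (2026, Proposition 3.1) bound the pointwise loss by a minimum of two terms, as we do. They assume a growth condition that requires no derivatives, and they first bound the distance to the optimal action. In the present setting that route loses a factor of four relative to the constant in Theorem 1. They also measure errors uniformly over the covariate, whereas LvdL use $L^2$ and $L^3$ norms.

For Theorem 2, the further simplification lies in the integration. LvdL's threshold argument parallels that of Audibert and Tsybakov (2007, Lemma 5.2) for classification. Applying Hölder's inequality against a negative moment is also a familiar device; see, for example, Steinwart and Christmann (2011) on quantile regression. It generally falls just short of the critical exponent under a tail condition, and indeed we do not treat equality in (1). Our observation is that LvdL's exponent is not critical. It calls only for a negative moment of $\kappa$ of order $3\beta/(\beta+3)$, which is less than $\beta$, so the direct argument recovers their theorem in full.

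## 6. Proofs

Write $\ell(x)\equiv m_0^\star(x)-m_0(\hat f(x),x)$, so that $\mathcal R(\hat f)=\mathbb E[\ell]$, and let

$$D_0(x)\equiv\sup_{a\in B_\delta(x)}|m-m_0|(a,x),\qquad D_1(x)\equiv\sup_{a\in B_\delta(x)}|\dot m-\dot m_0|(a,x).$$

We suppress $x$ from here on. Each upper bound comes from integrating the following inequality.

**Lemma 1.** *At any $x$ where (i) and (ii) hold and $\kappa>0$,*

$$\ell\le\min\left\{\frac{D_1^2}{2\kappa},\,2D_0\right\}+I\left\{\sup_{a\in\mathcal A}|m-m_0|(a)\ge\epsilon/2\right\}.$$

**Proof.** Let $\hat a\equiv\hat f(x)$. For any optimal dose $a^\star$, the inequality $m(\hat a)\ge m(a^\star)$ gives

$$\ell\le(m-m_0)(\hat a)-(m-m_0)(a^\star).\tag{3}$$

If $\hat a\notin B_\delta$, then $\ell\ge\epsilon$ by (ii). By (3) the indicator equals $1$, which suffices because $\ell\le1$.

If $\hat a\in B_\delta$, choose $a^\star$ so that $h\equiv a^\star-\hat a$ satisfies $|h|<\delta$. The segment from $\hat a$ to $a^\star$ then lies in $B_\delta$, and (3) gives $\ell\le2D_0$. Since $\hat a$ maximizes $m$, we have $\dot m(\hat a)h\le0$, and hence $\dot m_0(\hat a)h\le D_1|h|$. Taylor's theorem about $\hat a$, with Lagrange remainder, now gives

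$$\ell=m_0(\hat a+h)-m_0(\hat a)\le\dot m_0(\hat a)h-\frac\kappa2h^2\le D_1|h|-\frac\kappa2h^2\le\frac{D_1^2}{2\kappa}.\qquad\square$$

**Proof of Theorems 1 and 2.** Under either set of assumptions $\kappa>0$ almost surely, so Lemma 1 applies. The indicator in the lemma has expectation at most $(2/\epsilon)^p\|m-m_0\|_{p,\mathcal A}^p$ by Markov's inequality, and it vanishes almost surely if $\|m-m_0\|_{\infty,\mathcal A}<\epsilon/2$. Thus

$$\mathcal R(\hat f)\le\mathbb E[M]+\mathrm{Rem}_p,\qquad M\equiv\min\{D_1^2/(2\kappa),\,2D_0\}.\tag{4}$$

Theorem 1 follows from $M\le D_1^2/(2\tau)$.

For Theorem 2, the tail condition shows that, for $0<s<\beta$,

$$\mathbb E[\kappa^{-s}]=\int_0^\infty P_0\{\kappa<v^{-1/s}\}\,dv\le1+K_0\int_1^\infty v^{-\beta/s}\,dv=1+\frac{K_0s}{\beta-s}.\tag{5}$$

A minimum is at most a weighted geometric mean, so $M\le2\kappa^{-r}D_1^{2r}D_0^{1-r}$. Hölder's inequality with reciprocal exponents $(2-r)/3$, $2r/3$, and $(1-r)/3$, which sum to $1$, gives

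$$\mathbb E[M]\le2\left(\mathbb E[\kappa^{-s}]\right)^{(2-r)/3}\|\dot m-\dot m_0\|_{3,\delta}^{2r}\,\|m-m_0\|_{3,\delta}^{1-r},\qquad s\equiv\frac{3r}{2-r}=\frac{3\beta}{\beta+3}<\beta.$$

For this $s$, the right side of (5) is $1+3K_0/\beta$. Since $(2-r)/3<1$, the factor multiplying the norms is at most $2+6K_0/\beta$. $\square$

This completes the proof of LvdL's results. What remains concerns only the extension in Section 4.

**Proof of Theorem 3.** Let $w\equiv1-(1+\theta)/q$. By (1), $w>0$ and $\theta/w<\beta$. Use $M\le2\kappa^{-\theta}D_1^{2\theta}D_0^{1-\theta}$, omitting the last factor if $\theta=1$. Hölder's inequality with reciprocal exponents $w$, $2\theta/q$, and $(1-\theta)/q$ gives

$$\mathbb E[M]\le2\left(\mathbb E[\kappa^{-\theta/w}]\right)^{w}\|\dot m-\dot m_0\|_{q,\delta}^{2\theta}\,\|m-m_0\|_{q,\delta}^{1-\theta}.$$

Now (2) follows from (4) and (5).

For the converse, let $X$ have distribution function $x^\beta$ on $(0,1]$. Fix $u\in(0,1]$ and set

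$$m_0(a,x)\equiv1-\frac x2\left(a-\frac12\right)^2,\qquad m(a,x)\equiv1-\frac x2\left(a-\frac12-\frac14I\{x\le u\}\right)^2.$$

Take $\delta\equiv1$ and $\epsilon=1$. Then $B_\delta(x)=\mathcal A$, so (ii) is vacuous, and the other parts of (RC) hold because both functions are quadratics in $a$ with interior maxima. Also $\kappa(x)=x$, so the tail condition holds with $K_0=1$.

Both $D_0$ and $D_1$ are at most $(u/4)I\{x\le u\}$. Hence $\mathrm{Rem}_p=0$, and both norms in (2) are at most $u^{1+\beta/q}$. On the other hand,

$$\mathcal R(\hat f)=\frac1{32}\mathbb E[X\,I\{X\le u\}]=\frac{\beta}{32(\beta+1)}\,u^{1+\beta}.$$

If (2) holds with $K$ independent of $u$, then letting $u\to0$ forces $(1+\theta)(1+\beta/q)\le1+\beta$. This is equivalent to $\theta/\beta+(1+\theta)/q\le1$. $\square$
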